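# Statistical Efficiency of Correlated Thompson Sampling for Every Action Space and Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic combinatorial semi-bandits with Lipschitz rewards and multivariate sub-Gaussian outcomes. Perrault, Boursier, Perchet and Valko (2020) proved that Thompson sampling with a factorized Gaussian prior has regret $O(\log^2(m)\,H\log T)$, where $m$ is the action size and $H$ is a variance-weighted sum of inverse gaps. Later work reduced $\log^2 m$ to $\log m$. We analyze a correlated prior, which they left as an open problem. Our policy calls the offline oracle once per round and has regret at most $(\Gamma+o(1))\log T$ for an explicit constant $\Gamma$. This constant never exceeds $2H$, and it can be smaller by a factor of order $m$. For every action space and every covariance matrix, its worst case over rewards is optimal within a factor $4$. The policy skips updates on actions that are already well estimated. We show that without this rule a factor $\log m$ is unavoidable for some Lipschitz rewards.

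## 1 Introduction

In a stochastic combinatorial semi-bandit, an agent repeatedly selects an *action*, which is a set of at most $m$ out of $n$ arms, and sees the random outcome of each selected arm. Its expected reward is a known function of the action and of the unknown mean outcomes. Performance over $T$ rounds is measured by the regret against the best action. Since actions can be exponentially many, one looks for policies that access them through an *oracle* for the problem with known means.

The achievable regret depends on the dependence between outcomes. Under worst-case dependence, CUCB has the optimal rate $mn\log(T)/\Delta$, where $\Delta$ is the smallest gap (Kveton et al., 2015). ESCB and OLS-UCB replace the factor $m$ by $\log^2m$ for independent outcomes (Combes et al., 2015; Degenne and Perchet, 2016), but they solve a harder problem than the oracle's in each round.

Combinatorial Thompson sampling (CTS) only feeds a posterior sample to the oracle (Thompson, 1933; Wang and Chen, 2018). The main theorem of Perrault et al. (2020a), their Theorem 2, concerns CTS-GAUSSIAN. This policy dominates the sub-Gaussian matrix $C$ on every action by a diagonal matrix with entries $D_i$, and then samples the arms independently. For $B$-Lipschitz rewards, its regret has leading term $O(\log^2(m)H\log T)$, where

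$$H=B^2\sum_{i\in[n]}\frac{D_i}{\Delta_{i,\min}}\tag{1}$$

and $\Delta_{i,\min}$ is the smallest positive gap of an action containing $i$. For $C$ proportional to the identity, Perrault (2022) lowered $\log^2m$ to $\log m$. Zhang and Combes (2024) obtained the same factor with polynomial lower-order terms for linear rewards.

Two losses remain: the factor $\log m$, and the passage from $C$ to a diagonal matrix. Perrault et al. (2020a) observed that a correlated prior works better in experiments and asked for its analysis, since their proof needs independent samples. We remove both losses (Table 1).

**Table 1.** Coefficient of $\log T$ in the regret. New results are in bold.

| Policy | Setting | Coefficient |
|---|---|---|
| CTS-GAUSSIAN (Perrault et al., 2020a) | Lipschitz, any $C$ | $O(\log^2m)\,H$ |
| CTS-GAUSSIAN (Perrault, 2022) | Lipschitz, $C\propto I$ | $O(\log m)\,H$ |
| BG-CTS (Zhang and Combes, 2024) | linear, $C\propto I$ | $O(\log m)\,H$ |
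| **CTS-CORR (Theorem 1)** | Lipschitz, any $C$ | at most $\Gamma\le 2H$ |
| **Any consistent policy (Theorem 2)** | same actions and $C$, shifted rewards | at least $(1-\eta)\Gamma/4$ |
| **CTS-GAUSSIAN (Theorem 3)** | some Lipschitz instances, $C=I$ | $\Omega(\log m)\,H$ |

**Further related work.** Perrault et al. (2020b) and Zhou et al. (2024) treat linear rewards with an unknown covariance. Their policies that use off-diagonal entries maximize an index over all actions. Liu et al. (2022) give a bound with no logarithmic factor in $m$ for an ESCB-type index, with independent arms and different smoothness and tail conditions. Kakaria et al. (2026) bound the Bayesian regret when the means are correlated a priori and the noise is independent.

The exact instance-optimal constant is that of Graves and Lai (1997), and it can be smaller than $\Gamma$. It is attained by policies that solve the associated program (Combes et al., 2017), which Cuvelier et al. (2021) do in polynomial time for independent Gaussian outcomes, linear rewards and certain action spaces. Thompson sampling does not attain it in general (Lattimore and Szepesvári, 2017). The closest precedent for $\Gamma$ is due to Gopalan et al. (2014). For finitely supported priors, they bound the number of suboptimal plays by a maximization over elimination paths under Kullback–Leibler constraints.

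### 1.1 Contributions

We bound the regret of Thompson sampling with a correlated Gaussian posterior and no variance inflation (Theorem 1). The bound covers all Lipschitz rewards and allows several optimal actions. Under the hypotheses of Perrault et al. (2020a), it replaces $O(\log^2m)$ by the sharp constant $2$ (Proposition 1), and correlations can improve it by a further factor of order $m$.

We then show that $\Gamma$ is optimal within a factor $4$ for each fixed action space and covariance, in the worst case over rewards (Theorem 2). Finally, we prove that CTS-GAUSSIAN itself does pay a factor $\log m$, so a better analysis of that policy could not have given our bound (Theorem 3).

Our improvements concern the coefficient of $\log T$. The $o(\log T)$ remainder is not explicit, and we do not improve the lower-order terms of earlier work.

## 2 Model

The action space $\mathcal A$ is a family of nonempty subsets of $[n]$ that covers $[n]$, and $m=\max_{A\in\mathcal A}|A|$. The outcome vectors $X_t\in\mathbb R^n$ are i.i.d. with mean $\mu^*$. In round $t$ the agent chooses $A_t\in\mathcal A$ and observes $(X_t)_{A_t}$. Here $v_A$ is the restriction of a vector to $A$, and $C_A$ is the principal submatrix of $C$ on $A$. We write $\|v\|_M^2=v^\top Mv$, and $e_A$ for the indicator vector of $A$.

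The expected reward of $A$ is $r(A,\mu^*)$. Its gap and the regret are

$$\Delta(A)=\max_{A'\in\mathcal A}r(A',\mu^*)-r(A,\mu^*),\qquad R_T=\mathbb E\sum_{t\le T}\Delta(A_t).$$

Let $\mathcal A_-$ be the set of suboptimal actions, assumed nonempty, with extreme gaps $\Delta_{\min}$ and $\Delta_{\max}$. Arms in no suboptimal action contribute zero to sums such as (1).

**Assumption 1.** The agent has a measurable map $\mathrm{Oracle}$ such that $\mathrm{Oracle}(\theta)\in\arg\max_{A\in\mathcal A}r(A,\theta)$ for all $\theta\in\mathbb R^n$.

**Assumption 2.** For all $A,\theta,\theta'$, we have $|r(A,\theta)-r(A,\theta')|\le B\|(\theta-\theta')_A\|_1$.

**Assumption 3.** The agent knows a symmetric matrix $C$ such that, for every $A\in\mathcal A$, $C_A$ is positive definite and

$$\mathbb E\,e^{\lambda^\top(X_1-\mu^*)_A}\le e^{\lambda^\top C_A\lambda/2}\qquad\text{for all }\lambda\in\mathbb R^A.$$

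Assumption 4 of Perrault et al. (2020a) is the case $C=\mathrm{diag}(D)$. A singular matrix can be replaced by $C+\eta I$ with $\eta>0$ arbitrarily small.

Let $P_A$ be the $n\times n$ matrix equal to $C_A^{-1}$ on $A\times A$ and to zero elsewhere. An *allocation* is a vector $x\in\mathbb R_+^{\mathcal A_-}$. We set

$$K(\theta,A)=\tfrac12\|\theta-\mu^*\|_{P_A}^2,\qquad K(\theta,x)=\sum_{A\in\mathcal A_-}x_AK(\theta,A).$$

For Gaussian outcomes with covariance $C$, $K(\theta,A)$ is the Kullback–Leibler information that one play of $A$ provides against $\theta$.

## 3 Regret bound for CTS-CORR

The policy uses only the rounds that it has *recorded*. Let $N_{i,t}$ be the number of recorded rounds $s<t$ with $i\in A_s$, and let

$$V_t=\sum_{s<t\text{ recorded}}P_{A_s},\qquad \hat\mu_t=V_t^{-1}\sum_{s<t\text{ recorded}}P_{A_s}X_s.\tag{2}$$

> **Algorithm 1: CTS-CORR**
>
> **Input:** the matrix $C$ and a nondecreasing sequence $\ell_t\in[\log^2t,\infty]$.
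>
> **Initialization:** play and record $n_0\le n$ actions that cover $[n]$.
>
> **For each round $t>n_0$:**
> 1. Draw $\theta_t\sim\mathcal N(\hat\mu_t,V_t^{-1})$ and play $A_t=\mathrm{Oracle}(\theta_t)$.
> 2. Record the round if $\min_{i\in A_t}N_{i,t}<\ell_t$.

A round costs one oracle call and $O(n^3)$ operations. We call the policy *capped* if $\log\ell_t=o(\log t)$, for example $\ell_t=\log^2t$. We call it *uncapped* if $\ell_t=\infty$.

The sampling law is the exact posterior for Gaussian outcomes and a flat initial prior. It is centered at the generalized least squares estimate, whereas the correlated prior in the experiments of Perrault et al. (2020a) is centered at the empirical mean.

For an optimal action $A^*$ and $A\in\mathcal A_-$, consider the parameters that favor $A$ and cannot be detected by playing $A^*$:

$$\Theta_0(A^*,A)=\{\theta:\ \theta_{A^*}=\mu^*_{A^*},\ r(A,\theta)\ge r(A^*,\theta)\}.$$

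An allocation $x$ is *inconclusive* if, for some optimal $A^*$, every $A$ with $x_A>0$ has a *witness* $\theta^A\in\Theta_0(A^*,A)$ with $K(\theta^A,x)\le1$. Informally, playing each $A$ for $x_A\log T$ rounds does not yet rule out any of the actions played. Define

$$\Gamma=\max\Big\{\sum_{A\in\mathcal A_-}x_A\Delta(A):\ x\text{ is inconclusive}\Big\}.\tag{3}$$

The maximum exists by Lemma 4.

An instance is *regular* if $A^*$ is unique and, for every $A\in\mathcal A_-$, the points with $r(A,\theta)>r(A^*,\theta)$ are dense in $\Theta_0(A^*,A)$. When $A^*$ is unique, this holds for linear or convex rewards, as one sees by moving $\theta$ away from $\mu^*$. It also holds when each $r(A,\cdot)$ is strictly increasing in the coordinates of $A$.

**Theorem 1.** *Under Assumptions 1–3, capped CTS-CORR satisfies*

$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le\Gamma.$$

*On regular instances, uncapped CTS-CORR satisfies the same bound.*

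**Proposition 1.** *We have*

$$\Gamma\le2B^2\sum_{i\in[n]}\ \max_{A\in\mathcal A_-:\,i\in A}\frac{\sum_{j\in A}|C_{ij}|}{\Delta(A)}.$$

*If the rewards are nondecreasing in the means, $|C_{ij}|$ can be replaced by $\max(C_{ij},0)$. Moreover, $\Gamma\le2H$ for every $D$ such that $C_A\preceq\mathrm{diag}(D)_A$ for all $A\in\mathcal A$.*

The proofs are in Appendices A and B. No consistent policy can improve the constant $2$ in general (Appendix C).

**A gain of order $m$ from correlations.** Partition the arms into blocks $I_0,\dots,I_p$ of size $k=m/2$, with $p\ge2$. Take the actions $A_a=I_0\cup I_a$ for $a\ge1$, with linear rewards. Let one action be optimal and the others have gap $\Delta$. The outcomes are Gaussian with unit variances and all correlations equal to $1/2$.

For a witness $\mu^*+\delta$ of $A_a$, the vector $\lambda=e_{I_a}-e_{I_0}$ satisfies $\lambda^\top\delta\ge\Delta$ and $\lambda^\top C\lambda=k$. By Cauchy–Schwarz, $K(\mu^*+\delta,A_a)\ge\Delta^2/(2k)$. On the other hand, any valid $D$ has $\sum_{i\in I_a}D_i\ge e_{I_a}^\top Ce_{I_a}=k(k+1)/2$ on every block. Hence

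$$\Gamma\le\frac{2n}{\Delta},\qquad\text{whereas}\qquad H\ge\frac{mn}{8\Delta}.$$

Bounds built from the sums $\sum_{j\in A}\max(C_{ij},0)$, such as those of Perrault et al. (2020b) and Zhou et al. (2024), are also at least of order $mn/\Delta$ here. The correlated posterior does better because it uses the well-estimated arms of $I_0$ to cancel the common noise.

**Avoiding the factorized prior.** We do not decompose over subsets of $A^*$. We show instead that by time $t$ optimal actions have been played $\exp(c\sqrt{\log t})$ times, outside an event of summable probability. Lower bounding the number of optimal plays first is a strategy of Kaufmann et al. (2012) and of Zhang and Combes (2024). Here it works with correlations and without inflation because the optimality region contains a ball around $\mu^*$ (Lemma 3).

**Information over a window.** The usual analysis uses that a sample $\theta_t$ has accumulated at most about $\log t$ information against it. We prove that a sample leading to a suboptimal play has accumulated at most about $\log(t/\tau)$ since an earlier time $\tau$. Otherwise, such samples would have been too frequent at time $\tau$.

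This controls only the information from plays before $t$, while (3) involves a whole allocation. We bridge the two by cutting time into blocks in which every action played reappears near the end of the block.

## 4 Lower bounds

### 4.1 Optimality of $\Gamma$

In this subsection $C\succeq0$ and the outcomes are Gaussian with covariance $C$. A policy is *consistent* if $R_T=o(T^a)$ for every $a>0$ and every mean vector. We place no limit on its computation.

**Theorem 2.**

*(a) For a regular instance, there is $\mathcal B\subseteq\mathcal A_-$ such that every consistent policy for the action space $\{A^*\}\cup\mathcal B$ has $\liminf R_T/\log T\ge\Gamma/4$ at $\mu^*$.*

*(b) For any instance and any $\eta\in(0,1)$, there are constants $c_A\ge0$ with the following property. With the rewards $r(A,\cdot)-c_A$ on the same space $\mathcal A$, the minimal gap at $\mu^*$ is at least $(1-\eta)\Delta_{\min}$, and every consistent policy has $\liminf R_T/\log T\ge(1-\eta)\Gamma/4$ at $\mu^*$.*

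The proof is in Appendix C. Part (a) compares $\Gamma$ with all bounds that do not increase when suboptimal actions are deleted. The upper bounds in Table 1 are of this kind, including $\Gamma$ itself. If consistent policies achieve such a bound $U\log T$, then $\Gamma\le4U$ on every regular instance.

Part (b) and Theorem 1 give the following.

**Corollary 1.** *Fix $\mathcal A$, $C$, $B$ and $\Delta>0$. With suprema over all $(r,\mu^*)$ that satisfy Assumption 2 and $\Delta_{\min}>\Delta$,*

$$\sup_{r,\mu^*}\ \limsup_{T\to\infty}\frac{R_T(\text{capped CTS-CORR})}{\log T}\ \le\ 4\,\sup_{r,\mu^*}\ \inf_{\pi\text{ consistent}}\ \liminf_{T\to\infty}\frac{R_T(\pi)}{\log T}.$$

### 4.2 Necessity of the cap

CTS-GAUSSIAN records every round. It draws the coordinates of $\theta_t$ independently around the empirical means, with variances $\beta D_i/N_{i,t}$. For $\beta=1$ it coincides with uncapped CTS-CORR for $C=\mathrm{diag}(D)$.

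**Theorem 3.** *For arbitrarily large $m$, there is an instance with independent standard Gaussian outcomes, $B=D_i=\Delta_{i,\min}=1$, and a unique optimal action, on which CTS-GAUSSIAN with any $\beta\ge1$ satisfies*

$$\limsup_{T\to\infty}\frac{R_T}{\log T}\ge\frac{\beta\,n\log_2m}{32}.$$

On this instance the capped policy has coefficient at most $2n$. The construction is in Appendix D. It uses arms that are observed in every round, whose samples have size about $t^{-1/2}$ and so reveal the time to the reward function. The reward then makes larger and larger actions look attractive in turn. The cap prevents this.

## 5 Conclusion and future work

Thompson sampling can exploit the full covariance matrix with one oracle call per round. Its logarithmic regret is then worst-case optimal within a factor $4$ for every action space and covariance.

We do not know whether the factor $4$ can be lowered. The finite-time behavior also remains open. Standard CTS can have a transient exponential in the dimension (Zhang and Combes, 2021), so a polynomial remainder would probably require a further change to the policy. It would also be useful to attain $\Gamma$ when $C$ must be estimated.

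## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- R. Combes, S. Magureanu, A. Proutiere. Minimal exploration in structured stochastic bandits. NeurIPS, 2017.
- R. Combes, M. S. Talebi, A. Proutiere, M. Lelarge. Combinatorial bandits revisited. NeurIPS, 2015.
- T. Cuvelier, R. Combes, E. Gourdin. Asymptotically optimal strategies for combinatorial semi-bandits in polynomial time. arXiv:2102.07254, 2021.
- R. Degenne, V. Perchet. Combinatorial semi-bandit with known covariance. NeurIPS, 2016.
- A. Gopalan, S. Mannor, Y. Mansour. Thompson sampling for complex online problems. ICML, 2014.
- T. L. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. SIAM J. Control Optim., 1997.
- V. Kakaria, A. Kataria, A. Kotawala. Structure, not belief: correlated Thompson sampling from LLM-derived covariance in combinatorial semi-bandits. arXiv:2610.07470, 2026.
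- E. Kaufmann, N. Korda, R. Munos. Thompson sampling: an asymptotically optimal finite-time analysis. ALT, 2012.
- B. Kveton, Z. Wen, A. Ashkan, C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. AISTATS, 2015.
- T. Lattimore, C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. AISTATS, 2017.
- X. Liu, J. Zuo, S. Wang, C. Joe-Wong, J. C. S. Lui, W. Chen. Batch-size independent regret bounds for combinatorial semi-bandits with probabilistically triggered arms or independent arms. arXiv:2208.14837, 2022.
- P. Perrault. When combinatorial Thompson sampling meets approximation regret. NeurIPS, 2022.
- P. Perrault, E. Boursier, V. Perchet, M. Valko. Statistical efficiency of Thompson sampling for combinatorial semi-bandits. NeurIPS, 2020a.
- P. Perrault, V. Perchet, M. Valko. Covariance-adapting algorithm for semi-bandits with application to sparse rewards. COLT, 2020b.
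- W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. Biometrika, 1933.
- S. Wang, W. Chen. Thompson sampling for combinatorial semi-bandits. ICML, 2018.
- R. Zhang, R. Combes. On the suboptimality of Thompson sampling in high dimensions. NeurIPS, 2021.
- R. Zhang, R. Combes. Thompson sampling for combinatorial bandits: polynomial regret and mismatched sampling paradox. NeurIPS, 2024.
- J. Zhou, P. Gaillard, T. Rahier, H. Zenati, J. Arbel. Towards efficient and optimal covariance-adaptive algorithms for combinatorial semi-bandits. NeurIPS, 2024.

## A Proof of Theorem 1

Constants and asymptotic notation may depend on the instance. Let the eigenvalues of all the $C_A$ lie in $[\sigma_-^2,\sigma_+^2]$ with $\sigma_->0$, and let $\kappa=\sigma_+^2/\sigma_-^2$. For $t>n_0$,

$$\sigma_+^{-2}I\preceq\sigma_+^{-2}\,\mathrm{diag}(N_{\cdot,t})\preceq V_t\preceq\sigma_-^{-2}\,\mathrm{diag}(N_{\cdot,t}).\tag{4}$$

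Write $\delta_t=\theta_t-\mu^*$. Let $\nu_t=\mathcal N(\hat\mu_t,V_t^{-1})$ be the law of $\theta_t$ given the past, and let $\mathcal S=\{\theta:\mathrm{Oracle}(\theta)\in\mathcal A_-\}$.

### A.1 Preliminary lemmas

The first lemma combines the method of mixtures (see Abbasi-Yadkori et al., 2011) with a peeling of the counters, as in Degenne and Perchet (2016). It holds for any rule that chooses $A_s$, and whether to record it, before seeing $X_s$.

**Lemma 1.** *For $t>n_0$ and $z>0$,*

$$\mathbb P\Big[\max_{n_0<s\le t}\|\hat\mu_s-\mu^*\|_{V_s}\ge z\Big]\le(1+\log_2t)^n(1+2\kappa z^2)^{n/2}e^{(1-z^2)/2}.$$

*Proof.* Let $S_s=\sum_{s'<s\text{ recorded}}P_{A_{s'}}(X_{s'}-\mu^*)$, so that $\|S_s\|_{V_s^{-1}}=\|\hat\mu_s-\mu^*\|_{V_s}$ for $s>n_0$. The vector $P_A\lambda$ is supported on $A$, and $P_ACP_A=P_A$. By Assumption 3, $\exp(\lambda^\top S_s-\frac12\|\lambda\|_{V_s}^2)$ is therefore a supermartingale starting at $1$. So is its average over $\lambda\sim\mathcal N(0,\Lambda^{-1})$, which equals

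$$W_s^\Lambda=\Big(\frac{\det\Lambda}{\det(V_s+\Lambda)}\Big)^{1/2}\exp\Big(\tfrac12\|S_s\|^2_{(V_s+\Lambda)^{-1}}\Big).$$

Consider the matrices $\Lambda=(\sigma_+z)^{-2}\mathrm{diag}(2^{k_i})$ with integers $0\le k_i\le\log_2t$. If $2^{k_i}\le N_{i,s}<2^{k_i+1}$ for all $i$, then (4) gives $z^2\Lambda\preceq V_s\preceq2\kappa z^2\Lambda$. If also $\|S_s\|_{V_s^{-1}}\ge z$, then

$$\|S_s\|^2_{(V_s+\Lambda)^{-1}}\ge\frac{z^2}{1+z^{-2}}\ge z^2-1,$$

and so $W_s^\Lambda\ge(1+2\kappa z^2)^{-n/2}e^{(z^2-1)/2}$. Ville's maximal inequality and a union bound over $(k_i)$ finish the proof. ∎

**Lemma 2.** *Let $\rho>0$ and $b=\rho/(2\sigma_+)$. There is a constant $p_\rho>0$ such that, for all $t>n_0$ and all $y\in\mathbb R^n$,*

$$\nu_t\{\theta:\|\theta-y\|_2\le\rho\}\ge p_\rho\exp\Big(-\tfrac12\big(\|y-\hat\mu_t\|_{V_t}-b\big)_+^2\Big).$$

*Proof.* By (4), the set contains $\{\|\theta-y\|_{V_t}\le2b\}$. In the standard Gaussian coordinates $Z=V_t^{1/2}(\theta-\hat\mu_t)$, this is a ball of radius $2b$. It contains a ball of radius $b$ whose center $v$ has norm $(\|y-\hat\mu_t\|_{V_t}-b)_+$. By symmetry, the smaller ball has measure

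$$e^{-\|v\|_2^2/2}\,\mathbb E\big[\cosh(v^\top Z)\,\mathbb I\{\|Z\|_2\le b\}\big].$$

Take $p_\rho=\mathbb P[\|Z\|_2\le b]$. ∎

Call a round $t$ *typical* if $t>n_0$ and both of the following hold:

1. $\|\delta_t\|_{V_t}^2\le16\log t$.
2. Some optimal action has $N_{i,t}\ge\log^2(t/2)$ for all its arms.

**Lemma 3.** *With or without the cap, $\sum_t\mathbb P[t\text{ is not typical}]<\infty$.*

*Proof.* Each of $\|\hat\mu_t-\mu^*\|_{V_t}$ and $\|\theta_t-\hat\mu_t\|_{V_t}$ exceeds $2\sqrt{\log t}$ with probability at most $t^{-2+o(1)}$, by Lemma 1 and the $\chi_n^2$ tail respectively. This handles the first condition.

For the second, let $\rho=\Delta_{\min}/(3B\sqrt n)$ and $b=\rho/(2\sigma_+)$. By Assumption 2, the oracle returns an optimal action whenever $\|\theta-\mu^*\|_2\le\rho$. For large $t$, set

$$z_t=\sqrt{2\log t}+\tfrac b2,\qquad g_t=\exp\big(\tfrac b2\sqrt{2\log t}\big).$$

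By Lemma 1, the event $\{\max_{n_0<s\le t}\|\hat\mu_s-\mu^*\|_{V_s}\ge z_t\}$ has probability $O(\log^{3n/2}t)/(t\,g_t)$. This is summable, because $g_t$ grows faster than every power of $\log t$.

Let $Y_s$ indicate that $A_s$ is optimal or $\|\hat\mu_s-\mu^*\|_{V_s}\ge z_t$. By Lemma 2, the conditional mean of $Y_s$ given the past is at least

$$p_\rho e^{-(z_t-b)^2/2}=p_\rho e^{-b^2/8}g_t/t.$$

A Bernoulli variable $Y$ of mean $p$ has $\mathbb Ee^{-Y}\le e^{-p/2}$. Iterating this and using Markov's inequality gives, for some $c>0$,

$$\mathbb P\Big[\sum_{t/2\le s<t}Y_s\le|\mathcal A|\log^2t\Big]\le\exp\big(|\mathcal A|\log^2t-cg_t\big),$$

which is also summable.

Outside these two events, some optimal action is played more than $\log^2t$ times in $[t/2,t)$. If all those rounds are recorded, its counters exceed $\log^2t$. If one such round $s$ is not, its counters were already at least $\ell_s\ge\log^2(t/2)$. ∎

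For $\varepsilon\ge0$, let

$$\Theta_\varepsilon(A^*,A)=\{\theta:\|(\theta-\mu^*)_{A^*}\|_\infty\le\varepsilon,\ r(A,\theta)\ge r(A^*,\theta)\}.$$

Let $\Gamma_\varepsilon$ be the supremum in (3) when witnesses are taken in $\Theta_\varepsilon$. Set $\rho_0=\Delta_{\min}/(2Bm)$ and $k_0=\rho_0^2/(2\sigma_+^2)$. For $\theta\in\Theta_\varepsilon(A^*,A)$, Assumption 2 gives $\Delta_{\min}\le Bm(\|(\theta-\mu^*)_A\|_\infty+\varepsilon)$. Hence, when $\varepsilon\le\rho_0$,

$$\|(\theta-\mu^*)_A\|_\infty\ge\rho_0\qquad\text{and}\qquad K(\theta,A)\ge k_0.\tag{5}$$

**Lemma 4.** *The maximum in (3) is attained, and $\Gamma_\varepsilon\downarrow\Gamma$ as $\varepsilon\downarrow0$.*

*Proof.* Take $\varepsilon_k\downarrow0$ with $\varepsilon_k\le\rho_0$, and allocations $x^k$ feasible for $\Gamma_{\varepsilon_k}$ whose costs tend to $\lim_{\varepsilon\downarrow0}\Gamma_\varepsilon$. By (5), $x_A^k\le1/k_0$. Along a subsequence, they all use the same $A^*$ and converge to some $x$.

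Let $U$ be the union of $A^*$ and of the actions with $x_A>0$. For each such action, the witnesses $\theta^{A,k}$ are bounded on $U$, because $K(\theta^{A,k},x^k)\le1$ and $\|(\theta^{A,k}-\mu^*)_{A^*}\|_\infty\le\varepsilon_k$. Pass to a further subsequence along which they converge on $U$. Let $\theta^A$ equal the limit on $U$ and $\mu^*$ elsewhere.

By Assumption 2, $\theta^A\in\Theta_0(A^*,A)$. Also

$$K(\theta^A,x)=\lim_k\sum_{A':\,x_{A'}>0}x^k_{A'}K(\theta^{A,k},A')\le1.$$

So $x$ is inconclusive and has cost $\lim_{\varepsilon\downarrow0}\Gamma_\varepsilon\ge\Gamma_0$. Both claims follow. ∎

### A.2 Main proof

Write $u=\log T$. We say that an event is *likely* if its probability tends to $1$ as $T\to\infty$.

**Step 1: crude bounds.** Fix $\rho>0$. Suppose that $t$ is typical and $\|(\delta_t)_{A_t}\|_\infty\ge\rho$. By (4), some $i\in A_t$ has $N_{i,t}\le16\sigma_+^2\rho^{-2}\log t$. Beyond a deterministic time $t_\rho$ this is less than $\ell_t$, so the round is recorded and this counter increases. Therefore

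$$\#\{t\le T:\ t\text{ typical},\ \|(\delta_t)_{A_t}\|_\infty\ge\rho\}\le t_\rho+16n\sigma_+^2\rho^{-2}u.\tag{6}$$

In a typical round, the optimal action $A^*$ from the second condition satisfies

$$\|(\delta_t)_{A^*}\|_\infty^2\le\frac{16\sigma_+^2\log t}{\log^2(t/2)},\tag{7}$$

and the right side tends to $0$. So if $t$ is large and typical and $A_t\in\mathcal A_-$, then $\theta_t\in\Theta_{\rho_0}(A^*,A_t)$. By (5), such a round is counted in (6) with $\rho=\rho_0$, and it is recorded.

Let $M_T$ be the number of suboptimal plays up to time $T$. By (6) and Lemma 3, there is a constant $c_0$ such that

$$\mathbb EM_T\le c_0u\ \text{ for all }T\ge2,\qquad\text{and}\qquad\{M_T\le c_0u\}\text{ is likely.}\tag{8}$$

Now fix $\rho_1>0$. Call $t$ *ordinary* if it is typical, $A_t\in\mathcal A_-$, and $\|(\delta_t)_{A_t}\|_\infty\le\rho_1$. Steps 2 and 3 prove the following claim in the two cases of the theorem.

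**Claim.** *Let $a\in(0,1)$, $\gamma>0$ and $\tau=\lceil T^a\rceil$. It is likely that every ordinary $t\in[\tau,T]$ satisfies*

$$\tfrac12\|\delta_t\|^2_{V_t-V_\tau}\le\log(t/\tau)+\gamma u.\tag{9}$$

Both steps use the event $\mathfrak E_t=\{\max_{n_0<s\le t}\|\hat\mu_s-\mu^*\|_{V_s}\le u^{1/4}\}$. It is determined before $\theta_t$ is drawn, and $\mathfrak E_T$ is likely by Lemma 1.

**Step 2: the claim for the capped policy.** By (8), $\sum_{n_0<s\le T}\mathbb E\,\nu_s(\mathcal S)\le c_0u$. So for large $T$ there is a deterministic $s\in[\tau/2,\tau]$ with

$$\mathbb E\,\nu_s(\mathcal S)\le2c_0u/\tau.$$

Every recorded round after initialization increases a counter that is below $\ell_T$. Hence at most $n(1+\ell_T)$ rounds are recorded up to $T$. By (4), for all $t\in[\tau,T]$,

$$\det V_t/\det V_s\le\big(\kappa n(1+\ell_T)\big)^n=e^{o(u)}.$$

Let $F_t$ be the set of $\theta=\mu^*+\delta\in\mathcal S$ such that $\|\delta\|^2_{V_t}\le16u$ and $\frac12\|\delta\|^2_{V_t-V_\tau}>\log(t/\tau)+\gamma u$. This set is determined before $\theta_t$ is drawn. On $\mathfrak E_t$, for $\theta\in F_t$ and $k\in\{s,t\}$, Cauchy–Schwarz gives

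$$\Big|\tfrac12\|\theta-\hat\mu_k\|_{V_k}^2-\tfrac12\|\delta\|^2_{V_k}\Big|\le5u^{3/4}.$$

Since $V_s\preceq V_\tau$, the ratio of the two Gaussian densities satisfies

$$\frac{d\nu_t}{d\nu_s}(\theta)\le\exp\Big(-\tfrac12\|\delta\|^2_{V_t-V_s}+o(u)\Big)\le\frac\tau t\,e^{-\gamma u+o(u)},$$

where $o(u)$ is deterministic and uniform in $t$ and $\theta$. Integrating over $F_t\subseteq\mathcal S$ and taking expectations yields

$$\sum_{t=\tau}^T\mathbb P[\mathfrak E_t,\ \theta_t\in F_t]\le2c_0u\,e^{-\gamma u+o(u)}\sum_{t\le T}\frac1t\longrightarrow0.$$

An ordinary round that violates (9) has $\theta_t\in F_t$, so the claim follows.

**Step 3: the claim for the uncapped policy on a regular instance.** We may assume $\gamma<a$. We bound $\|\delta_t\|_{V_t}$ from above and $\|\delta_t\|_{V_\tau}$ from below.

By the $\chi^2_n$ tail, $\frac12\|\theta_t-\hat\mu_t\|^2_{V_t}$ exceeds $\log t+\gamma u/4$ with probability $O(u^{n/2})e^{-\gamma u/4}/t$. Summing over $t$ and using $\mathfrak E_T$, it is likely that

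$$\tfrac12\|\delta_t\|^2_{V_t}\le\log t+\gamma u/2\qquad\text{for all }t\in[\tau,T].$$

It remains to show that it is likely that every ordinary $t\in[\tau,T]$ satisfies

$$\tfrac12\|\delta_t\|^2_{V_\tau}\ge\log\tau-\gamma u/2.\tag{10}$$

Choose $\eta>0$ such that $\sqrt{2a-\gamma}+\eta\sqrt{c_0}/\sigma_-<\sqrt{2a-\gamma/2}$. For $A\in\mathcal A_-$, define

$$\phi_A(\theta)=\max\{r(A,\theta+w)-r(A^*,\theta+w):\ \|w\|_2\le\eta,\ w_{A^*}=0\}.$$

This function is continuous and depends only on $\theta_{A\cup A^*}$. By regularity, it is positive on $\Theta_0(A^*,A)$. Viewed in $\mathbb R^{A\cup A^*}$, the sets

$$\{\theta\in\Theta_\varepsilon(A^*,A):\ \|(\theta-\mu^*)_A\|_\infty\le\rho_1,\ \phi_A(\theta)\le\varepsilon\},\qquad\varepsilon>0,$$

are compact and nested, with empty intersection. So for some $\varepsilon>0$ they are empty for all $A\in\mathcal A_-$.

By (7), for large $T$ every ordinary $t\ge\tau$ thus has $\phi_{A_t}(\theta_t)>\varepsilon$. Let $w$ attain this maximum and put $y=\theta_t+w$. The action $A^*$ is not a maximizer anywhere in the Euclidean ball of radius $\rho=\varepsilon/(2B\sqrt n)$ around $y$. Since $A^*$ is the only optimal action, this ball lies in $\mathcal S$.

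Suppose that $\mathfrak E_T$ and $M_T\le c_0u$ hold, and that (10) fails at this $t$. Arms outside $A^*$ have counters at most $c_0u$. So for large $T$ and all $n_0<s\le\tau$,

$$\|y-\hat\mu_s\|_{V_s}\le\|\delta_t\|_{V_\tau}+\eta\sqrt{c_0u}/\sigma_-+u^{1/4}\le\sqrt{(2a-\gamma/2)u}.$$

Lemma 2 holds for all centers simultaneously, so $\nu_s(\mathcal S)\ge p_\rho T^{-a+\gamma/4}$ for all these $s$. Then $\sum_{n_0<s\le\tau}\nu_s(\mathcal S)\ge p_\rho T^{\gamma/4}/2$. By (8) and Markov's inequality, this has probability tending to $0$. The claim follows.

**Step 4: from windows to inconclusive allocations.** Fix $\varepsilon\in(0,\rho_0]$ and integers $q,J\ge2$. Let $h=u/J$ and $t_j=\lceil T^{j/J}\rceil$. *Epoch* $j$ consists of the rounds in $[t_{j-1},t_j)$.

We work on the likely event that round $t_1$ is typical and that the claim holds with $\gamma=1/J$ for each $a=i/J$, $1\le i<J$. Some optimal action $A^*$ then has counters at least $\log^2(t_1/2)$, which is of order $u^2$, from time $t_1$ on. For large $T$, every ordinary $t\in[t_1,T]$ therefore has $\theta_t\in\Theta_\varepsilon(A^*,A_t)$, with this same $A^*$.

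These rounds are recorded, by Step 1. So for an ordinary $t$ in epoch $j$ and any $1\le i<j$, (9) gives

$$\sum_{s\in[t_i,t)\text{ ordinary}}K(\theta_t,A_s)\le(j-i+1)h.\tag{11}$$

The *cost* of a set of epochs is the sum of the gaps of its ordinary rounds. Apply (11) with $i=j-1$ to the last ordinary play of an action in epoch $j\ge2$. By (5), that action has at most $1+2h/k_0$ ordinary plays in the epoch. Once $h\ge1$, each such epoch thus costs at most $c_1h$, where $c_1=|\mathcal A|\Delta_{\max}(1+2/k_0)$.

We now group the epochs into blocks, from right to left. Let $d=|\mathcal A|$ and suppose that the last remaining epoch is $j>q^d$. For $k=0,\dots,d$, let $\mathcal B_k$ be the set of actions with an ordinary play in epochs $j-q^k+1,\dots,j$. These $d+1$ sets are nested and have at most $d-1$ elements, so $\mathcal B_k=\mathcal B_{k+1}$ for some $k<d$. The block consists of the last $q^{k+1}$ remaining epochs. Its last $q^k$ epochs form its *tail*, and the others form its *body*.

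Let $x_A$ count the ordinary plays of $A$ in the body. If $x_A>0$, then $A$ also has an ordinary play at some round $t$ of the tail. Applying (11) to this round with $i=j-q^{k+1}\ge1$ gives

$$K(\theta_t,x)\le(q^{k+1}+1)h.$$

Thus $x/((q^{k+1}+1)h)$ is feasible for $\Gamma_\varepsilon$, and the body costs at most $(q^{k+1}+1)h\Gamma_\varepsilon$. The tail costs at most $c_1q^kh$. Per epoch, the block costs at most $h[(1+1/q)\Gamma_\varepsilon+c_1/q]$.

Remove the block and repeat until at most $q^d$ epochs remain. In total, epochs $2,\dots,J$ cost at most

$$u\Big[\Big(1+\frac1q\Big)\Gamma_\varepsilon+\frac{c_1}q+\frac{c_1q^d}J\Big].$$

The remaining contributions to $R_T$ are bounded as follows.

- Outside the likely event, ordinary rounds still cost $O(u)$ deterministically, by Step 1. They contribute $o(u)$ in expectation.
- The first epoch contributes at most $\Delta_{\max}c_0\log t_1$, by (8).
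- Atypical rounds and round $T$ contribute $O(1)$, by Lemma 3.
- Typical suboptimal rounds that are not ordinary are counted by (6) with $\rho=\rho_1$.

Hence

$$\limsup_{T\to\infty}\frac{R_T}{u}\le\Big(1+\frac1q\Big)\Gamma_\varepsilon+\frac{c_1}q+\frac{c_1q^d+c_0\Delta_{\max}}J+\frac{16n\sigma_+^2\Delta_{\max}}{\rho_1^2}.$$

The constants $c_0$ and $c_1$ do not depend on $J,\rho_1,q,\varepsilon$. Let $J,\rho_1\to\infty$, then $q\to\infty$, then $\varepsilon\to0$. Lemma 4 completes the proof. ∎

## B Proof of Proposition 1

Let $x$ be inconclusive. Put $q_i=\sum_{A\ni i}x_A$ and $q_{ij}=\sum_{A\ni i,j}x_A$. Fix $A$ with $x_A>0$, and let $\delta=\theta^A-\mu^*$ and $s_i=\mathrm{sign}(\delta_i)$. Then

$$\Delta(A)\le r(A,\theta^A)-r(A,\mu^*)\le B\sum_{i\in A}s_i\delta_i.\tag{12}$$

Let $\lambda_i=s_i/q_i$ for $i\in A$, and $\lambda_i=0$ otherwise. By Cauchy–Schwarz and $K(\theta^A,x)\le1$,

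$$\Big(\sum_{i\in A}s_i\delta_i\Big)^2=\Big(\sum_{A'}x_{A'}\lambda_{A'}^\top\delta_{A'}\Big)^2\le2K(\theta^A,x)\sum_{A'}x_{A'}\lambda_{A'}^\top C_{A'}\lambda_{A'}\le2\sum_{i,j\in A}\frac{s_is_jC_{ij}\,q_{ij}}{q_iq_j}.$$

Since $q_{ij}\le q_j$, we obtain

$$\Delta(A)^2\le2B^2\sum_{i\in A}\frac1{q_i}\sum_{j\in A}|C_{ij}|.$$

Multiply by $x_A/\Delta(A)$ and sum over $A$. Since $\sum_{A\ni i}x_A/q_i=1$ whenever $q_i>0$, the first bound follows.

For nondecreasing rewards, (12) also holds with $s_i=\mathbb I\{\delta_i>0\}$. In that case $s_is_jC_{ij}\le\max(C_{ij},0)$, which gives the second bound.

Finally, if $C_A\preceq\mathrm{diag}(D)_A$ for all $A$, replacing $C$ by $\mathrm{diag}(D)$ decreases $K$ and so increases $\Gamma$. For $\mathrm{diag}(D)$, the first bound equals $2H$. ∎

## C Proof of Theorem 2

We use the standard change of measure behind the bound of Graves and Lai (1997). Let $n_A(T)$ be the expected number of plays of $A$ under $\mu^*$. If $A^*$ is the unique optimal action at $\mu^*$ and is suboptimal at $\theta$, then every consistent policy satisfies

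$$\liminf_{T\to\infty}\frac1{\log T}\sum_An_A(T)K(\theta,A)\ge1.\tag{13}$$

Indeed, the sum is the divergence $\mathrm{KL}$ between the laws of the history under $\mu^*$ and under $\theta$. Let $E$ be the event that $A^*$ is played at least $T/2$ times. The Bretagnolle–Huber inequality gives $\mathbb P_{\mu^*}[E^c]+\mathbb P_\theta[E]\ge\frac12e^{-\mathrm{KL}}$. By consistency, the left side is at most $T^{-1+o(1)}$.

**Choice of $\mathcal B$.** Let $x$ attain (3), with optimal action $A^*$ and witnesses $\theta^A$. For $A$ in the support of $x$ and $A'\in\mathcal A$, set

$$y_A=\tfrac12x_A\Delta(A),\qquad w_{A'}=\sum_{A:\,x_A>0}y_AK(\theta^A,A').$$

Then $w_{A^*}=0$, and

$$\sum_{A'\in\mathcal A_-}x_{A'}w_{A'}=\sum_Ay_AK(\theta^A,x)\le\sum_Ay_A=\Gamma/2.$$

Let $\mathcal B=\{A:x_A>0,\ w_A\le\Delta(A)\}$. The last display gives $\sum_{A\notin\mathcal B}x_A\Delta(A)\le\Gamma/2$, and therefore

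$$\sum_{A\in\mathcal B}y_A\ge\Gamma/4.\tag{14}$$

**Part (a).** Fix $\eta>0$. By regularity, for each $A\in\mathcal B$ we can choose $\tilde\theta^A\in\Theta_0(A^*,A)$ at which $A$ strictly beats $A^*$. We take these points so close to the $\theta^A$ that

$$\sum_{A\in\mathcal B}y_AK(\tilde\theta^A,A')\le(1+\eta)\Delta(A')\qquad\text{for all }A'\in\mathcal B.$$

For $A'=A^*$, both sides vanish. On the action space $\{A^*\}\cup\mathcal B$, (13) and (14) give

$$(1+\eta)R_T\ge\sum_{A\in\mathcal B}y_A\sum_{A'}n_{A'}(T)K(\tilde\theta^A,A')\ge\big(\Gamma/4-o(1)\big)\log T.$$

Let $\eta\to0$.

**Part (b).** Take $c_{A^*}=\eta\Delta_{\min}$, $c_A=0$ for $A\in\mathcal B$, and $c_A=w_A+\Delta_{\min}$ for all other actions. Then $A^*$ is the unique optimal action at $\mu^*$. Every other action $A'$ has a new gap of at least $(1-\eta)\max(w_{A'},\Delta_{\min})$. Each $A\in\mathcal B$ now strictly beats $A^*$ at $\theta^A$. By (13) and (14),

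$$R_T\ge(1-\eta)\sum_{A'}n_{A'}(T)\,w_{A'}\ge(1-\eta)\sum_{A\in\mathcal B}y_A\sum_{A'}n_{A'}(T)K(\theta^A,A')\ge\big((1-\eta)\Gamma/4-o(1)\big)\log T.\qquad∎$$

**Sharpness of the constant $2$.** Take disjoint actions, linear rewards, a unique optimum and $C=\mathrm{diag}(D)$. For $A\in\mathcal A_-$, let $D(A)=\sum_{i\in A}D_i$. Apply (13) to the vector obtained by adding $(1+\eta)\Delta(A)D_i/D(A)$ to $\mu_i^*$ for each $i\in A$, and let $\eta\to0$. This gives $\liminf n_A(T)/\log T\ge2D(A)/\Delta(A)^2$, and hence $\liminf R_T/\log T\ge2H$.

## D Proof of Theorem 3

**The instance.** Fix $L\ge1$. The arms are $\{1,\dots,16^L\}$ together with a set $Q$ of $12L$ further arms, and $\mu^*=0$. For $l=0,\dots,L-1$, partition $\{1,\dots,16^L\}$ into consecutive intervals of length $16^l$, called the intervals of *level* $l$. The actions are $Q$ and the sets $Q\cup I$, for all these intervals $I$. Thus $n\le2\cdot16^L$ and $m=16^{L-1}+12L\le16^L$.

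Let $u_1=1$ and $u_{j+1}=e^{4u_j}$. Define

$$U_l=\bigcup_{j\ge1}\Big(e^{-(1+(l+1)/L)u_j/2},\ e^{-(1+l/L)u_j/2}\Big),\qquad g_l(x)=\mathrm{dist}(x,\mathbb R\setminus U_l)-\mathrm{dist}(x,U_l).$$

The signed distance $g_l$ is $1$-Lipschitz. It is positive on $U_l$, negative outside $\overline{U_l}$, and zero at $0$. For $I$ of level $l$, set

$$r(Q,\theta)=0,\qquad r(Q\cup I,\theta)=\min\big\{e_I^\top\theta-1,\ g_l(\|\theta_Q\|_\infty)\big\}.$$

Then $B=1$, the action $Q$ is optimal, and all other gaps equal $1$.

Let $u=u_j$ with $j\to\infty$, and let $T=\lfloor e^{2u}\rfloor$. Write

$$s_l=e^{(1+l/L)u},\qquad d=e^{u/(4L)},\qquad v_{I,t}=\sum_{i\in I}\frac1{N_{i,t}}.$$

Then $s_{l+1}=s_ld^4$, and

$$\big(s_{l+1}^{-1/2},s_l^{-1/2}\big)\subseteq U_l,\qquad\overline{U_l}\subseteq\big[0,s_l^{-1/2}\big]\cup\big[u^{-1/4},\infty\big).$$

As before, $\nu_t$ is the conditional law of $\theta_t$, $\mathcal S$ is the region of suboptimal plays, and $M_T$ is their number. An event is likely if its probability tends to $1$ as $j\to\infty$. By Lemma 1 with $C=I$, it is likely that

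$$\sum_iN_{i,t}\,\hat\mu_{i,t}^2\le\sqrt u\qquad\text{for all }n_0<t\le T.\tag{15}$$

In particular, $|e_I^\top\hat\mu_t|\le u^{1/4}\sqrt{v_{I,t}}$.

**Step 1: no interval is played too often.** By a Gaussian tail bound and a union bound, $e_I^\top(\theta_t-\hat\mu_t)\le\sqrt{5\beta uv_{I,t}}$ for all $I$ and $t\le T$, except with probability $|\mathcal A|Te^{-5u/2}\to0$. With (15), it is likely that $e_I^\top\theta_t\le\sqrt{6\beta uv_{I,t}}$ throughout.

A play of $Q\cup I$ requires $e_I^\top\theta_t\ge1$. At its $k$-th play after initialization, $v_{I,t}\le|I|/k$. So it has at most $6\beta u|I|$ such plays, and $M_T=O(u)$.

Also $\mathbb E\exp\big(\sum_{n_0<t\le T}(\frac12\nu_t(\mathcal S)-\mathbb I\{\theta_t\in\mathcal S\})\big)\le1$. By Markov's inequality, it is therefore likely that

$$\sum_{n_0<t\le T}\nu_t(\mathcal S)\le2M_T+u=O(u).\tag{16}$$

**Step 2: level $l$ is not played in $[u^{3/4},s_ld^{-2}]$.** The arms of $Q$ are observed in every round. So the coordinates of $(\theta_t)_Q$ are, unconditionally, i.i.d. with law $\mathcal N(0,(1+\beta)/(t-1))$. A play of level $l$ requires $\|(\theta_t)_Q\|_\infty\in\overline{U_l}$. For $t\le s_ld^{-2}$, this has probability at most

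$$(t/s_l)^{6L}+24L\exp\Big(-\frac{(t-1)u^{-1/2}}{2+2\beta}\Big).$$

The first term is at most $d^{-12L}=e^{-3u}$. The sum over $u^{3/4}\le t\le s_ld^{-2}$ tends to $0$, so it is likely that no such play occurs.

**Step 3: level $l$ is explored by time $\tau_l=\lfloor2s_ld\rfloor$.** We show that (15) and (16) imply $v_{I,\tau_l}<1/(\beta u)$ for every $I$ of level $l$, when $u$ is large.

Consider the rounds $t\in[s_ld,\tau_l]$. There are at least $e^u$ of them, and $\tau_l\le s_{l+1}d^{-2}\le T$. In units of $(s_ld)^{-1/2}$, each coordinate of $(\theta_t)_Q$ has conditional mean $O(u^{1/4})$, by (15), and conditional standard deviation of order $1$. In the same units, $U_l$ contains $(d^{-3/2},d^{1/2})$. So $\|(\theta_t)_Q\|_\infty\in U_l$ with conditional probability at least $1/2$.

Suppose that $v_{I,\tau_l}\ge1/(\beta u)$. The same bound then holds at all these rounds. So $e_I^\top\theta_t>1$ with conditional probability at least

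$$\mathbb P\big[\mathcal N(0,1)>\sqrt u+u^{1/4}\big]=e^{-u/2-o(u)}.$$

The two events are conditionally independent, and together they make $Q\cup I$ strictly better than $Q$. Hence $\sum_t\nu_t(\mathcal S)\ge e^{u/2-o(u)}$, which contradicts (16).

**Step 4: summing over levels.** We work on the intersection of the likely events above. Let $I$ have level $l$. By Step 3, some $i\in I$ has $N_{i,\tau_l}>\beta u|I|$. We bound the contributions to this counter that do not come from $Q\cup I$.

- Rounds before $u^{3/4}$, which include the initialization, contribute at most $u^{3/4}$.
- Higher levels contribute nothing after that, by Step 2 and $\tau_l\le s_{l+1}d^{-2}$.
- Lower levels contribute at most $6\beta u\sum_{l'<l}16^{l'}\le\frac25\beta u|I|$, by Step 1.

For large $u$, the action $Q\cup I$ is therefore played at least $\frac12\beta u|I|$ times. Summing over all intervals and levels gives $R_T\ge(1-o(1))\frac12\beta uL16^L$. Since $\log T\le2u$,

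$$\limsup_{T\to\infty}\frac{R_T}{\log T}\ge\frac{\beta L16^L}4\ge\frac{\beta\,n\log_2m}{32}.\qquad∎$$
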